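# A Short Proof of the s-RAM Characterization in Combinatorial Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruan, Murthy and Natarajan characterize the aggregate choice data that a separable representative agent can generate over 0–1 polytopes: suitable shadow prices must be ordered in the same way as the observed probabilities. We give a short proof in which the agent's marginal cost is one explicit minimum over the observations. The construction needs no sorting, interpolation or endpoint extension. We also correct two points in the original statement. A multiplier restriction is needed when a constraint can be slack, and the original linear program can be larger than claimed. We give a program with the claimed number of constraints and at most one additional variable per coordinate.

## 1 Introduction

Traffic counts, matching rates and item inclusion frequencies are averages of many discrete decisions. Suppose such averages are recorded under several configurations of a network or market. Can one objective function account for all of them? If so, that objective can be used to predict behavior in configurations not yet observed.

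Ruan, Murthy and Natarajan [2025], hereafter RMN, study this question for the separable representative agent model. Facing a set $\mathcal X^{(k)}\subseteq\{0,1\}^n$, the agent chooses

$$
p^k=\arg\max_{x\in\operatorname{conv}(\mathcal X^{(k)})}\Big\{\nu^\top x-\sum_{j\in[n]}c_j(x_j)\Big\}. \tag{s-RAM}
$$

The utilities $\nu$ and the strictly convex costs $c_j$ are common to all $K$ observations. RMN's Theorem 1 replaces the search for these functions by finitely many comparisons among shadow prices. Its proof is mostly devoted to recovering the costs from the prices.

This paper makes three contributions.

1. **A one-formula construction.** Through each observation with positive probability we draw a hinge, nearly flat on the left and steep on the right. The minimum of these hinges is the required marginal cost.

2. **The correct statement for inequality constraints.** RMN allow unrestricted multipliers. We prove their equivalence as stated for equality constraints, and more generally whenever all constraints bind at the data. With slack constraints it can fail (Example 2). Restoring the usual sign and complementary slackness conditions gives an equivalence for every polytope and dataset in their setting.

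3. **A proved size bound for the test.** For $m$ constraint rows, RMN claim a linear program with $O(mK)$ variables and $O(nK)$ constraints. Their program can have $\Omega(nK^2)$ irredundant constraints (Example 3). We obtain at most $nK$ constraints with at most $mK+n$ variables. Both claimed bounds hold for paths in acyclic networks, assignments and cardinality constraints, and whenever $n=O(mK)$. We do not prove that they hold simultaneously for arbitrary data.

Section 2 sets up the model and reviews earlier work. Section 3 states the theorem and gives examples, and Section 4 concludes. The proof is in Appendix A.

## 2 Model Description and Related Literature

### 2.1 Problem Description

Let $\mathcal X=\{x\in\{0,1\}^n:Ax\le b\}$, where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$. An equation is written as two inequalities. Observation $k\in[K]$ consists of a nonempty set $\mathcal I^{(k)}\subseteq[n]$ of available coordinates and a point $p^k\in\operatorname{conv}(\mathcal X^{(k)})$, where

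$$
\mathcal X^{(k)}=\{x\in\mathcal X: x_j=0\text{ for }j\notin\mathcal I^{(k)}\}.
$$

The data are *representable* if one choice of $\nu,c_1,\dots,c_n$ satisfies (s-RAM) for every $k$.

### 2.2 The s-RAM Model

We work under RMN's two assumptions.

**Assumption 1.** Each $c_j:[0,1]\to\mathbb R$ is continuously differentiable and strictly convex.

**Assumption 2.** $\operatorname{conv}(\mathcal X)=\{x\in[0,1]^n:Ax\le b\}$.

Thus $\operatorname{conv}(\mathcal X^{(k)})$ is the face of this polytope on which the unavailable coordinates vanish. We may take $\nu=0$, since a linear term can be absorbed into each $c_j$. Define the admissible multipliers and the resulting prices by

$$
\Lambda^k=\{\lambda\in\mathbb R^m:\ \lambda\le0,\ \ \lambda_i=0\text{ if }(Ap^k)_i<b_i\},
\qquad t_j^k=a_j^\top\lambda^k .
$$

The only outside result we use is the standard optimality criterion for linear constraints. It says that $p^k$ solves (s-RAM) if and only if some $\lambda^k\in\Lambda^k$ satisfies, for all $j\in\mathcal I^{(k)}$,

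$$
c_j'(p_j^k)\le t_j^k\quad\text{if }p_j^k>0,
\qquad\qquad
c_j'(p_j^k)\ge t_j^k\quad\text{if }p_j^k<1. \tag{1}
$$

Indeed, by concavity, $p^k$ is optimal exactly when it maximizes the linear function $-\sum_jc_j'(p_j^k)x_j$ over the same polytope. Condition (1) is complementary slackness for that linear program [Schrijver 1986, Chapter 7]. The maximizer is unique by strict concavity.

### 2.3 Related Literature

**2.3.1 Characterizations of perturbed utility.** Fudenberg, Iijima and Strzalecki [2015] characterize choice on the simplex with a common perturbation function. Ruan, Li, Murthy and Natarajan [2022, Theorem 1] allow the perturbation to depend on the item, and RMN extend that result to 0–1 polytopes. The coordinatewise relation between prices and quantities is classical; see Fosgerau and Sørensen [2026] for a recent account in route choice.

RMN's proof is the only one we know for general 0–1 polytopes. For each coordinate it sorts the observations and divides them into three blocks. It then interpolates the middle block, attaches the ends by four rules, and constructs bound multipliers in three cases. We keep their use of optimality conditions and their argument for necessity. Formula (3) below replaces their construction and its verification.

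**2.3.2 Envelope constructions.** Rationalizing data by a minimum over observations is the method of Afriat [1967]. Our minimum defines the derivative of the cost, so its kinks do not affect the required differentiability. The formula adapts the Lipschitz extension of McShane [1934], which has known asymmetric and order-preserving versions [Cobzaş 2010; Ok 2023]. We borrow the form of these constructions but do not invoke any extension theorem.

## 3 Checking s-RAM Representability

Let $r\le n$ be the number of coordinates $j$ whose set of observed values $\{p_j^k: j\in\mathcal I^{(k)}\}$ is exactly $\{0,1\}$.

**Theorem 1 (s-RAM characterization).** *Let Assumptions 1 and 2 hold.*

*(a) The data are representable if and only if there are $\lambda^k\in\Lambda^k$, $k\in[K]$, such that for all $k,l$ and all $j\in\mathcal I^{(k)}\cap\mathcal I^{(l)}$,*

$$
\begin{aligned}
a_j^\top\lambda^k&<a_j^\top\lambda^l &&\text{if } p_j^k<p_j^l,\\
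a_j^\top\lambda^k&=a_j^\top\lambda^l &&\text{if } 0<p_j^k=p_j^l<1.
\end{aligned} \tag{2}
$$

*(b) If $Ap^k=b$ for every $k$, in particular if the constraints are equations, then $\Lambda^k$ may be replaced by $\mathbb R^m$.*

*(c) Representability can be decided by a linear program with $mK+r$ variables and at most $nK$ constraints, apart from sign restrictions on the variables.*

Condition (2) is RMN's condition. The marginal cost that proves its sufficiency is

$$
c_j'(x)=\min_{l:\ p_j^l>0}\Big\{t_j^l+\max\Big(M(x-p_j^l),\ \frac{x-p_j^l}{M}\Big)\Big\}, \tag{3}
$$

for large $M$. Each hinge passes through its own data point, which gives the first inequality in (1). Each also passes on or above every data point with probability below one, which gives the second.

Our first example evaluates the size bound in RMN's applications. The other two explain why Theorem 1 differs from their statement.

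**Example 1 (Paths, assignments and subset selection).** For assignments, and for paths in an acyclic network, every point of $\mathcal X$ has at most $m$ ones. A coordinate equal to one in $p^k$ equals one at every point used in a convex decomposition of $p^k$. Hence $r\le mK$, and the program has at most $2mK$ variables.

For a cardinality constraint, $m=1$ and every $a_j=1$. If $n\le K$, then again $r\le mK$. If $n>K$, then (2) itself has only $O(K^2)=O(nK)$ distinct comparisons in $K$ variables. All these problems therefore have tests with $O(mK)$ variables and $O(nK)$ constraints.

**Example 2 (Unrestricted multipliers do not suffice).** Take $n=2$ and the constraint $x_1+x_2\le1$, with observations

$$
\mathcal I^{(1)}=\{1\},\quad p^1=(\tfrac14,0),
\qquad
\mathcal I^{(2)}=\{1,2\},\quad p^2=(\tfrac12,\tfrac14).
$$

The unrestricted multipliers $\lambda^1=0$ and $\lambda^2=1$ satisfy (2). However, $x_1$ can move in both directions at each observation. Optimality would force $c_1'(1/4)=\nu_1=c_1'(1/2)$, contradicting strict convexity.

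RMN's optimality system omits stationarity in the slack variables, which is what places $\lambda^k$ in $\Lambda^k$. (The zero-multiplier requirement does appear in commented-out lines of their LaTeX source.) Remark 1 in Appendix A identifies what the unrestricted condition characterizes in general.

**Example 3 (The pairwise program is large).** Take a complete bipartite graph with $q$ vertices on each side. Give each edge one coordinate and each vertex $q$ private coordinates, so $n=3q^2$. At each vertex, require its edge and private coordinates to sum to $q$. The matrix is totally unimodular, so Assumption 2 holds.

Let $K$ be even. In the first $K/2$ observations all coordinates are available, the edges equal zero, and the private coordinates equal one. In the remaining observations only the edges are available, and they equal one. Write $y_u^k$ for the net multiplier of the equation at vertex $u$. Then (2) consists of the $nK^2/12$ inequalities

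$$
y_u^k+y_v^k<y_u^l+y_v^l,\qquad uv\text{ an edge},\quad k\le K/2<l.
$$

Set $y=0$ in the first half and $y=2$ in the second. Choose one inequality and reset its four variables to $1$. That inequality fails, while all the others hold. Thus no comparison can be deleted without changing the solution set.

## 4 Conclusion and Future Work

Once prices are fixed, s-RAM representability is a question about one increasing function per coordinate, and a minimum of hinges supplies that function. One question about the size of the test remains. When $r$ is much larger than $mK$, is there a direct formulation with $O(mK)$ variables that still has $O(nK)$ constraints?

## A Proof of Theorem 1

### A.1 The Characterization

Fix the multipliers. By Section 2.2, part (a) follows once we show that (2) holds exactly when some costs satisfying Assumption 1 obey (1). Both conditions separate over coordinates. So fix $j$, consider only the observations in which $j$ is available, and write $p_k=p_j^k$ and $t_k=t_j^k$.

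*Necessity of (2).* In either case of (2) we have $p_k\le p_l$, $p_k<1$ and $p_l>0$. Hence (1) gives

$$
t_k\le c_j'(p_k)\le c_j'(p_l)\le t_l .
$$

If $p_k<p_l$, the middle inequality is strict. If $p_k=p_l$, exchanging $k$ and $l$ gives $t_k=t_l$.

*Sufficiency of (2).* For $M\ge1$ let

$$
h_l(x)=t_l+\max\{M(x-p_l),\ (x-p_l)/M\}.
$$

For all large $M$,

$$
h_l(p_k)\ge t_k\qquad\text{whenever }p_k<1\text{ and }p_l>0. \tag{4}
$$

Indeed, as $M\to\infty$, the value $h_l(p_k)$ tends to $+\infty$ if $p_k>p_l$, and to $t_l>t_k$ if $p_k<p_l$. If $p_k=p_l$, their common value lies in $(0,1)$, so $h_l(p_k)=t_l=t_k$. There are finitely many pairs, so one $M$ serves for all.

Put $g=\min_{l:\,p_l>0}h_l$. If there is no such $l$, take $g(x)=M+x$ with $M$ at least every $t_k$. A finite minimum of continuous, strictly increasing functions is continuous and strictly increasing. Therefore $c_j(x)=\int_0^xg$ satisfies Assumption 1.

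If $p_k>0$, then $g(p_k)\le h_k(p_k)=t_k$. If $p_k<1$, then $g(p_k)\ge t_k$ by (4). This is (1), which proves (a).

*Binding constraints.* Suppose unrestricted multipliers satisfy (2). Subtract the same large constant from every entry of every $\lambda^k$. This preserves (2) and makes all entries nonpositive. If $Ap^k=b$ for every $k$, the new multipliers lie in $\Lambda^k$, which proves (b). ∎

**Remark 1.** The proof of (a) applies to any right-hand sides, even ones that depend on $k$. Apply it to the equations $Ax=Ap^k$, whose net multipliers are unrestricted. It follows that, for arbitrary data, RMN's unrestricted condition characterizes representability when the agent must keep each slack at its observed value.

### A.2 The Linear Program

Fix $j$. If its observed values are exactly $\{0,1\}$, add an artificial observation for this coordinate, with value $1/2$ and a new free variable as its price. This gives an equivalent system: the prices at zero all lie below the prices at one exactly when some number lies strictly between the two groups. If $j$ still has no value in $(0,1)$, then (2) imposes nothing on it.

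Otherwise, list the observations with values in $(0,1)$ in nondecreasing order of value. Keep only the comparisons in (2) between

- neighbors in the list,
- each observation at zero and the first entry, and
- the last entry and each observation at one.

These comparisons imply all the others by transitivity. They form a tree on at most $K+1$ observations, so there are at most $K$ of them.

The resulting system is finite and homogeneous, and each $\Lambda^k$ is a cone. By scaling, we may replace every strict inequality $u<v$ by $u+1\le v$ without affecting feasibility. Membership in $\Lambda^k$ only restricts signs or fixes variables at zero. We obtain a linear program with $mK+r$ variables and at most $nK$ other constraints, which proves (c). ∎
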